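# Exact Learning Rates for Asymptotics with Confluent Corrections: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the first $N$ terms of a sequence specify its growth constant, critical exponents and amplitudes, when the generating function has a convergent singular expansion with unknown real correction exponents. With one such exponent $\omega$, the smallest possible worst-case error is
$$\exp\Big(-(1+o(1))\,(81\omega/32)^{1/3}(bN)^{2/3}\Big),$$
where $b$ is a conformal invariant of the domain of analyticity. With $d-1$ correction exponents, the power $2/3$ becomes $d/(2d-1)$, again with an explicit constant. A *filtered ratio method* attains these rates, and no estimator improves on them, even for sequences of nonnegative integers. When the corrections are only known to lie at least $\omega$ above the leading exponent, the optimal errors are $\exp(-(2+o(1))\sqrt{(1+\omega)bN})$ for the growth constant and $\exp(-(2+o(1))\sqrt{\omega bN})$ for the exponent and amplitude.

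## 1. Introduction

A finite initial segment of a sequence carries a limited amount of information about its asymptotics. This paper measures that amount for sequences whose expansions contain unknown non-integer powers. The guiding question is:

> *How many digits of the critical parameters do $N$ exact terms contain, and which method extracts them all?*

### 1.1. Motivation

Efrem [6] proposed *Asymptotics Learning Theory*, whose aim is to compute the constants of a proven asymptotic expansion from data, at a guaranteed rate. For $f(n)\sim\alpha_1n^{\alpha_2}\alpha_3^n$ with corrections in powers of $1/n$, his sliding linear least squares method (sLLSQ) has polynomially small errors. That analysis concerns particular methods, and leaves open what the best method can achieve.

The question is most pressing in the presence of *confluent corrections*. Following Wegner [17], one expects the generating function near a generic critical point to have the form
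$$F(z)=\sum_{n\ge0}f(n)z^n=A(x)+x^{\theta}\,W(x,x^{\omega_1},\dots,x^{\omega_{d-1}}),\qquad x=1-z/\rho, \tag{1.1}$$
where $A$ and $W$ are power series. Such corrections are a classical obstacle in series analysis [10]. When an $\omega_i$ is irrational, the branches of $F$ generally span an infinite-dimensional space. Then no root of $x$ removes the singularity, and $F$ satisfies no linear differential equation with coefficients meromorphic at $\rho$.

### 1.2. Related Work

The ratio method and differential approximants are surveyed by Guttmann [10], and Richardson-type extrapolation by Sidi [15]. Van der Hoeven [16] and Pauls and Frisch [13] gain accuracy by stripping off successive terms of an expansion. We know of no earlier minimax theorem for (1.1).

The closest optimality result is due to Costin and Dunne [3]. They show that re-expansion in a uniformizing variable optimally recovers a function at interior points of a known Riemann surface, and they raise the question of the accuracy attainable near singularities. We use their re-expansion as a first step. Our parameters, however, describe a boundary point of the surface whose position is unknown.

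Other ingredients are also borrowed. Isolating one term of a Dirichlet series by a canonical product is classical; see Fattorini and Russell [7]. The zero distribution of our filters is an entire-function version of the constrained equilibrium measures of Rakhmanov [14] and Dragnev and Saff [5], written as a superposition in the manner of Buyarov and Rakhmanov [2]. Lower bounds by duality are standard in optimal recovery [12]. The interpretation in Section 2.3 parallels super-resolution [4].

### 1.3. Summary of Contributions and Outline

Theorem 3.4 gives the convergence rate of a new method for (1.1), with all parameters unknown. Theorem 3.5 shows that this rate is optimal, including the constant in the exponent. Theorem 3.6 finds the optimal rates for arbitrarily many unrelated correction exponents. The expansions need only converge near the singularity, and no Diophantine hypothesis is made.

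Section 2 formulates the problem and Section 3 states the results. Sections 4–6 contain applications, a comparison and open problems. Appendix A supplies the tools, and Appendix B the main proofs.

### 1.4. Notation

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $y_+=\max(y,0)$. Powers and logarithms are principal. Positive constants $c,C$ may change between occurrences. These constants, and those in $O$-terms, do not depend on $N$ or on the member of the class considered. The notation $u\asymp v$ means $cv\le u\le Cv$.

## 2. The Learning Problem

### 2.1. The General Problem

Fix $R>1$, $\phi\in(0,\pi/2)$ and $s>0$, and let
$$\Delta=\{z:\ |z|<R,\ z\ne1,\ |\arg(z-1)|>\phi\}$$
be the usual domain of singularity analysis. A *profile* is an analytic function $\Phi$ on $\Delta$, together with an expansion
$$\Phi(z)=\sum_\kappa c_\kappa(1-z)^{\lambda_\kappa}\qquad(z\in\Delta,\ |1-z|<s). \tag{2.1}$$
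The exponents $\lambda_\kappa$ form a countable family of real numbers, bounded below. We require the norm
$$\|\Phi\|=\max\Big(\sum_\kappa|c_\kappa|s^{\lambda_\kappa},\ \sup_{z\in\Delta,\ |1-z|\ge s}|\Phi(z)|\Big)$$
to be finite.

The data are the coefficients $f(0),\dots,f(N-1)$ of $F(z)=\Phi(z/\rho)$. For a parameter $\xi$ and a class $\mathcal C$ of such functions, the *minimax error* is
$$\mathcal E_N(\xi;\mathcal C)=\inf_{\hat\xi}\ \sup_{F\in\mathcal C}\big|\hat\xi(f(0),\dots,f(N-1))-\xi(F)\big|,$$
where $\hat\xi$ ranges over all maps $\mathbb R^N\to\mathbb R$. If $D_N$ is the supremum of $|\xi(F)-\xi(\tilde F)|$ over pairs in $\mathcal C$ with the same data, then
$$D_N/2\le\mathcal E_N(\xi;\mathcal C)\le D_N. \tag{2.2}$$

### 2.2. The Conformal Constant

Put $t=-\log(1-z)$ and $t_0=-\log s$. By (2.1), the function $\Psi(t)=\Phi(1-e^{-t})$ extends analytically from the image of $\Delta$ to
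$$X=\{|\operatorname{Im}t|<\pi-\phi,\ |1-e^{-t}|<R\}\ \cup\ \{\operatorname{Re}t>t_0\}.$$
This domain is symmetric about the real axis and lies in $\operatorname{Re}t>-C_0$, where $C_0=\log\max(s,R+1)$. A point of $X$ stays in $X$ when moved to the right, or vertically towards the real axis. In particular, $X$ is simply connected.

Let $\psi$ map $X$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)>0$. Set $g=-\log|\psi|$ on $X$ and $g=0$ elsewhere. Outside a bounded set, $X$ is a half-plane. Schwarz reflection in the coordinate $1/(t-t_0)$ and Hopf's lemma therefore give a constant $b>0$ such that
$$g(t)=\big(b+O(1/|t|)\big)\operatorname{Re}\frac1{t-t_0},\qquad t\to\infty\text{ in }X. \tag{2.3}$$
For example, if $s\ge R+1$, then $\psi(t)=t/(t+2\log s)$ and $b=2\log s$.

### 2.3. Perspective

Informally, $N$ coefficients act as low-pass measurements of spikes placed at the points $\sqrt{\lambda_\kappa}$, with cutoff frequency $2\sqrt{bN}$. This gives about $\sqrt{NL}$ degrees of freedom for the exponents below a level $L$, while (1.1) has about $L^d$ such exponents. The two counts balance when $L^d\asymp N^{d/(2d-1)}$. That is the number of terms that can be cancelled, and it turns out to be the order of the number of correct digits.

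## 3. Theoretical Analysis and Main Results

We study two classes of functions $F(z)=\Phi(z/\rho)$. In both, the $c_\kappa$ are real and $\|\Phi\|\le M$.

**Assumption 3.1 (Structured corrections, class $\mathcal F$).** Fix an integer $d\ge2$. For $\mathbf p=(\rho,\theta_0,\dots,\theta_{d-1})$ with $\rho>0$ and $\theta_0<\dots<\theta_{d-1}$, put $\omega_i=\theta_i-\theta_0$ and $\Pi=\omega_1\cdots\omega_{d-1}$. The exponents are indexed by $\mathbb N_0\sqcup\mathbb N_0^d$ and equal
$$j\quad(j\in\mathbb N_0),\qquad\qquad\theta_0+k_0+k_1\omega_1+\dots+k_{d-1}\omega_{d-1}\quad(\mathbf k\in\mathbb N_0^d).$$
The vector $\mathbf p$ ranges over a compact box $\mathcal S$ with nonempty interior. Throughout $\mathcal S$, each $\theta_i$ is the exponent of exactly one index $\kappa_i$. These indices are called *principal*, and the amplitudes $a_i=c_{\kappa_i}$ satisfy $|a_i|\ge1$.

This is the form (1.1). Non-principal exponents may coincide or be arbitrarily close. By compactness, each $\theta_i$ stays a fixed distance from all other exponents on a neighbourhood of $\mathcal S$.

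**Assumption 3.2 (Unstructured corrections, class $\mathcal G$).** Fix $\omega>0$. The pair $(\rho,\theta)$ ranges over a compact rectangle with nonempty interior, on which $\rho>0$ and $\theta\notin\mathbb N_0$. The expansion (2.1) contains a term $a(1-z)^\theta$ with $|a|\ge1$. Its other exponents are arbitrary elements of $\mathbb N_0\cup[\theta+\omega,\infty)$.

We take $M$ to exceed by at least $1$ the norms of all profiles $\sum_ia_i(1-z)^{\theta_i}$, respectively $a(1-z)^\theta$, with allowed exponents and amplitudes of modulus at most $3$. Every class $\mathcal F$ is contained in some class $\mathcal G$, with $\theta=\theta_0$ and $a=a_0$.

The rates for $\mathcal F$ are expressed through
$$\beta=\frac d{2d-1},\qquad H(\Pi,y)=\frac{2d-1}{d}\left(\frac{\Gamma(d+\frac12)}{\sqrt\pi}\,\Pi\right)^{1/(2d-1)}y^{\beta}. \tag{3.1}$$

### 3.1. Uniqueness of the Unknown Parameters

**Proposition 3.3.**

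1. Uniformly over $\mathcal G$,
$$f(n)=\rho^{-n}n^{-\theta-1}\Big(\frac a{\Gamma(-\theta)}+O\big(n^{-\min(1,\omega)}\big)\Big). \tag{3.2}$$
Hence $F$ determines $\rho,\theta,a$, and $f(n)/f(n+1)\to\rho$ uniformly.
2. A function in $\mathcal F$ determines $\mathbf p$ and all the $a_i$. For every $\delta_0>0$ there is an $N_1$ such that two members of $\mathcal F$ sharing their first $N_1$ coefficients satisfy $\|\mathbf p-\tilde{\mathbf p}\|_\infty\le\delta_0$.

*Proof.* After subtracting $a(1-z)^\theta$ and a polynomial of bounded degree, $\Phi$ is uniformly $O(|1-z|^{\theta+\omega})$ on $\Delta$. The transfer theorem (Appendix A.1) gives (3.2).

In $\mathcal F$, finitely many exponents lie below any bound. Successive limits as $z\to1^-$ therefore determine the exponents with nonzero total coefficient, and those coefficients. Among these exponents, $\theta_0$ is the least outside $\mathbb N_0$. For $i\ge1$, $\theta_i$ is the least outside
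$$\mathbb N_0\cup(\theta_0+\mathbb N_0+\mathbb N_0\omega_1+\dots+\mathbb N_0\omega_{i-1}).$$
This proves uniqueness.

If the last assertion failed, we could take counterexamples with $N_1\to\infty$. Pass to a subsequence along which the parameters and each $c_\kappa$ converge, and the profiles converge locally uniformly. The terms of (2.1) with $\lambda_\kappa>y$ contribute at most $M(|1-z|/s)^y$, so both limits belong to $\mathcal F$. They have the same Taylor series and different parameters, a contradiction. ∎

### 3.2. The Filtered Ratio Method (FRM)

**Measurements.** Put $\tau=t_0+4$. Given a trial value $\hat\rho$, expand $G(t)=F(\hat\rho(1-e^{-t}))$ in powers of $\psi(t)$, and let $T_NG$ be the sum of the first $N$ terms. For an entire function $q(\lambda)=\sum q_k\lambda^k$ of exponential type zero, called a *filter*, define
$$m[q]=q(-\partial_t)\,T_NG(\tau)=\sum_k(-1)^kq_k\,(T_NG)^{(k)}(\tau),\qquad q^\circ(\lambda)=q(\lambda)e^{-\tau\lambda}.$$
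The number $m[q]$ is a known linear combination of $f(0),\dots,f(N-1)$.

**Zeros of the filters.** Given $\sigma,\Pi>0$, define $w$, $L$ and $\nu$ by
$$w(u)=\frac{2\sqrt\pi\,u^{d-3/2}}{\Pi\,\Gamma(d-\frac12)},\qquad\int_0^Lw(u)\,du=\sigma,\qquad\nu(y)=\frac1\pi\int_0^L\sqrt{(y-u)_+}\;w(u)\,du. \tag{3.3}$$
For a real multiset $Z$, write
$$q_Z(\lambda)=\prod_{y\in Z}\frac{y-\lambda}{\sqrt{1+y^2}}.$$

Fix $b'\in(0,b)$ and a trial vector $\hat{\mathbf p}$, with exponents $\hat\lambda_\kappa$. Use (3.3) with $\sigma=2\sqrt{b'N}$ and the trial value of $\Pi$, and put $J=L^{2/3}$. To a family $(y_\kappa)$ with one index omitted, associate the multiset $Z$ consisting of:

- each remaining $y_\kappa\le J$, taken twice;
- each remaining $y_\kappa\in(J,L]$, taken once;
- the points $y>L$ with $\nu(y)-\nu(L)\in\mathbb N$.

Let $Q_i$ be the multiple of $q_Z$ obtained from $(\hat\lambda_\kappa)$ with $\kappa_i$ omitted, normalized by $Q_i^\circ(\hat\theta_i)=1$. Let $Q_*$ be obtained from $(\hat\lambda_\kappa-1)$ with $\kappa_0$ omitted, normalized by $Q_*^\circ(\hat\theta_0-1)=1$.

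**Step $N$ of FRM.** First update the critical point:
$$\hat\rho^{\,+}=\hat\rho\left(1+\frac{m[Q_*]}{\hat\theta_0\,m[Q_0]}\right). \tag{3.4}$$
Then repeat the measurements with $\hat\rho^{\,+}$ in place of $\hat\rho$, keeping the same filters, and set
$$\hat\theta_i^{\,+}=\hat\theta_i+\frac{m[(\lambda-\hat\theta_i)Q_i]}{m[Q_i]},\qquad\hat a_i=\frac{m[Q_i]}{Q_i^\circ(\hat\theta_i^{\,+})}. \tag{3.5}$$

**Theorem 3.4 (The filtered ratio method).** For every $\eta\in(0,1)$ there are $b'<b$, $N_0$ and $\delta_0>0$ with the following property. Let $F\in\mathcal F$, start within $\delta_0$ of its parameter vector, and perform steps $N_0,N_0+1,\dots$ of FRM. After step $N$, the errors in $\rho$, in every $\theta_i$ and in every $a_i$ are at most
$$\exp\big(-(1-\eta)H(\Pi,bN)\big).$$

*Proof.* See Appendix B.2. ∎

*Remark.* The starting accuracy does not depend on $N$. By Proposition 3.3, any member of $\mathcal F$ that matches a certain fixed number of terms supplies a starting vector.

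### 3.3. Optimal Rates

**Theorem 3.5 (Structured corrections).** Let $\Pi_*=\min_{\mathcal S}\Pi$. For each $\xi\in\{\rho,\theta_0,\dots,\theta_{d-1},a_0,\dots,a_{d-1}\}$,
$$\log\mathcal E_N(\xi;\mathcal F)\sim-H(\Pi_*,bN),\qquad N\to\infty.$$

*Proof.* See Appendix B.4. ∎

*Remark.* Applied to small boxes, the theorem shows that FRM has the optimal rate near every parameter vector. For $d=2$, formula (3.1) gives $H(\omega,bN)=(81\omega/32)^{1/3}(bN)^{2/3}$.

**Theorem 3.6 (Unstructured corrections).** As $N\to\infty$,
$$\log\mathcal E_N(\rho;\mathcal G)\sim-2\sqrt{(1+\omega)bN},\qquad\log\mathcal E_N(\theta;\mathcal G)\sim\log\mathcal E_N(a;\mathcal G)\sim-2\sqrt{\omega bN}.$$

*Proof.* See Appendix B.5. ∎

### 3.4. Overview of Theoretical Results

| Corrections | Correct digits from $N$ terms | Terms needed for $D$ digits |
|---|---|---|
| One unknown exponent | $\asymp N^{2/3}$ | $\asymp D^{3/2}$ |
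| $d-1$ unknown exponents | $\asymp N^{d/(2d-1)}$ | $\asymp D^{2-1/d}$ |
| Arbitrary, beyond a gap | $\asymp N^{1/2}$ | $\asymp D^2$ |

## 4. Applications in Analytic Combinatorics

The critical sequence construction produces members of $\mathcal F$. Let $\gamma\in(1,2)$ be irrational. The local expansion of the polylogarithm [9, §VI.8] gives, with $x=1-z$,
$$\frac1{1-\operatorname{Li}_\gamma(z)/\zeta(\gamma)}=\frac{x^{1-\gamma}}{A(x)+x^{2-\gamma}B(x)},$$
where $A$ and $B$ are analytic and nonzero at $0$. The denominator on the left is analytic off $[1,\infty)$ and vanishes on the closed unit disc only at $1$. A constant multiple of this function thus lies in a class $\mathcal F$ with $d=2$, $\theta_0=1-\gamma$ and $\omega_1=2-\gamma$.

For rapidly growing counting sequences, integrality does not improve the rates.

**Corollary 4.1.** Suppose that $\rho\max(R,1+s)<1$ on the parameter set and that $M$ is large enough. Then Theorems 3.5 and 3.6 hold for the subclasses with all $f(n)\in\mathbb N_0$.

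*Proof.* The lower bounds come from pairs with equal data. Construct these pairs with a fixed norm bound, and change both signs if necessary so that $a/\Gamma(-\theta)>0$. Replace each coefficient by the nearest nonnegative integer. The data remain equal, and by (3.2) the changes are uniformly bounded. Each profile therefore changes by a function analytic in $|z|<1/\rho$, of bounded norm. The parameters are unaffected. ∎

We also obtain the exact range of *series extension* [11], that is, the prediction of later terms from earlier ones.

**Corollary 4.2.** Put $H_N=H(\Pi_*,bN)$ and fix $\eta\in(0,1)$. Uniformly over $\mathcal F$, the first $N$ terms predict $f(n)$ with relative error $o(1)$ for all $N\le n\le e^{(1-\eta)H_N}$. No predictor does so at $n=\lceil e^{(1+\eta)H_N}\rceil$.

*Proof.* For the first claim, insert the estimates of Theorem 3.4, applied with $\eta/2$, into (3.2). For the second, Appendix B.4 gives two functions with the same data, exponents and amplitudes, whose values of $\rho$ differ by at least $e^{-(1+\eta/2)H_N}$. By (3.2), the ratio of their $n$-th coefficients tends to infinity. ∎

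## 5. Comparison with the Ratio Method and sLLSQ

Take $F=(1-z)^\theta+(1-z)^{\theta+\omega}$, with $0<\omega<1$ and $\theta,\theta+\omega\notin\mathbb N_0$. Stirling's series gives a complete expansion beginning
$$\log f(n)=\text{const}-(\theta+1)\log n+\frac{\Gamma(-\theta)}{\Gamma(-\theta-\omega)}\,n^{-\omega}+\cdots.$$
Both the ratio method and three-point sLLSQ read the exponent from second differences of $\log f(n)$. Their errors therefore have order $N^{-\omega}$, and $D$ digits cost about $10^{D/\omega}$ terms. FRM needs $O(D^{3/2})$ terms. In exchange, it uses knowledge of $\Delta$, $s$ and $d$.

## 6. Final Remarks and Open Problems

The upper bounds require a convergent singular expansion. This is not known for models such as three-dimensional self-avoiding walks. The lower bounds apply to every class containing ours.

Our results are asymptotic and assume exact data. We have not made $N_0$ explicit, analysed bit complexity, or tested FRM numerically. Natural further questions are:

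- What are the rates when logarithms or complex exponents occur?
- How do the rates change when the data have limited precision?
- Can a method attain the optimal constant without knowing $\Delta$ and $s$?

## Appendix A. Mathematical Background

### A.1. Standard Facts

*Transfer* [8]. If $\Phi$ is analytic on $\Delta$ and $|\Phi(z)|\le K|1-z|^\lambda$ there, then $|[z^n]\Phi|\le CKn^{-\lambda-1}$ for $n\ge1$. The constant $C$ depends only on $\Delta$ and a bound for $|\lambda|$.

*Borel transform* [1, Ch. 5]. If $q=\sum q_k\lambda^k$ has exponential type zero, then $\check q(v)=\sum(-1)^kk!\,q_kv^{-k-1}$ is analytic for $v\ne0$, and
$$q(-\partial_t)G(\tau)=\frac1{2\pi i}\oint\check q(t-\tau)G(t)\,dt,\qquad\check q(v)=\int_0^{\infty e^{i\alpha}}q(-\mu)e^{-\mu v}\,d\mu. \tag{A.1}$$
The contour surrounds $\tau$, with $G$ analytic on and inside it, and the ray satisfies $\operatorname{Re}(e^{i\alpha}v)>0$. Also $q(-\partial_t)e^{-\lambda t}=q(\lambda)e^{-\lambda t}$.

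*Binomial coefficients.* For complex $\lambda$, $\big|\binom\lambda j\big|\le\binom{|\lambda|+j-1}{j}\le2^{|\lambda|+j}$.

### A.2. The Potential

Put
$$r(\lambda)=\operatorname{Re}\sqrt{-\lambda}=\sqrt{(|\lambda|-\operatorname{Re}\lambda)/2}.$$
The function $r(\lambda-u)$ is nondecreasing in real $u$. The difference $|r(\lambda)-r(\lambda')|$ is at most both of $|\sqrt{-\lambda}\pm\sqrt{-\lambda'}|$, whence
$$|r(\lambda)-r(\lambda')|\le\min\big(|\lambda-\lambda'|^{1/2},\ |\lambda-\lambda'|\,|\lambda|^{-1/2}\big). \tag{A.2}$$

In the notation of (3.3), define
$$U(\lambda)=\int_0^Lr(\lambda-u)\,w(u)\,du,\qquad h=U(0)=\frac{2d-1}{2d}\,\sigma\sqrt L=H(\Pi,\sigma^2/4).$$
Throughout, $\Pi$ stays in a compact subset of $(0,\infty)$, so $\sigma\asymp L^{d-1/2}$. The function $U$ is nonincreasing on $\mathbb R$, vanishes on $[L,\infty)$, and satisfies
$$\sigma r(\lambda)\le U(\lambda)\le\sigma r(\lambda)+h,\qquad|U(\lambda)-U(\lambda')|\le\sigma|\lambda-\lambda'|^{1/2}. \tag{A.3}$$

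Euler's beta integral gives
$$\nu(y)=\frac{y^d}{d!\,\Pi}\qquad(0\le y\le L). \tag{A.4}$$
Moreover $\nu(y)\le\sigma\sqrt{y_+}$, and $\nu'$ is continuous and decreases on $[L,\infty)$. For nonreal $\lambda$,
$$\int\log\frac{|y-\lambda|}{|y-i|}\,d\nu(y)=U(\lambda)-U(i). \tag{A.5}$$
To see this, substitute $y=u+v^2$ and use $\frac1\pi\int_0^\infty\log\big|\frac{v^2+A}{v^2+B}\big|\,dv=\operatorname{Re}(\sqrt A-\sqrt B)$.

### A.3. Canonical Products

**Lemma A.1.** Let $\sigma$ be large. Let $Z$ be a real multiset whose counting function $n_Z(y)=\#(Z\cap(-\infty,y])$ satisfies $|n_Z-\nu|\le\sigma/\log\sigma$ on $\mathbb R$. Then $q_Z$ has exponential type zero, and:

1. $\log|q_Z(\lambda)|\le U(\lambda)-h+|\lambda|+O(\sigma)$ for all $\lambda\in\mathbb C$.
2. For fixed $A\ge1$, $\log|q_Z(\lambda)|\ge U(\lambda)-h-O(\sigma)$ whenever $|\lambda|\le\sigma^A$ and $\operatorname{dist}(\lambda,Z)\ge\sigma^{-A}$.

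*Proof.* The product converges and has type zero because $\sum_{y\in Z}(1+|y|)^{-1}<\infty$. Put $B=\sigma/\log\sigma$. If $\operatorname{Im}\lambda\ge\eta$ with $0<\eta\le1$, then (A.5) and integration by parts give
$$\big|\log|q_Z(\lambda)|-U(\lambda)+U(i)\big|\le B\int_{\mathbb R}\Big|\frac1{y-\lambda}-\frac1{y-i}\Big|\,dy\le CB\log\frac{2+|\lambda|}{\eta}. \tag{A.6}$$
By (A.3), $U(i)=h+O(\sigma)$. By symmetry we may assume $\operatorname{Im}\lambda\ge0$.

For Statement 1, use $|q_Z(\lambda)|\le|q_Z(\lambda+i)|$, then (A.6) with $\eta=1$, and (A.3). The error term is bounded by
$$CB\log(3+|\lambda|)\le CB\log(CB)+3+|\lambda|=|\lambda|+O(\sigma).$$

For Statement 2, move vertically from $\lambda$ to $\lambda+i\sigma^{-3A}$. There are $O(\sigma^{1+A/2})$ zeros below $2\sigma^A+2$, each at distance at least $\sigma^{-A}$ from this segment. The remaining zeros contribute $O(\sigma)$ to $|q_Z'/q_Z|$. Hence $\log|q_Z|$ changes by $O(1)$ along the segment. Now apply (A.6) with $\eta=\sigma^{-3A}$. ∎

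## Appendix B. Omitted Proofs

### B.1. What the Data Measure

**Lemma B.1.** Fix $b'\in(0,b)$ and put $\sigma=2\sqrt{b'N}$. Let $q$ be a filter with
$$|q(\lambda)|\le K\exp\big(\sigma r(\lambda)+|\lambda|\big)\qquad(\lambda\in\mathbb C).$$
Let $F$ belong to $\mathcal F$ or $\mathcal G$, and let $\rho=(1+\varepsilon)\hat\rho$ with $|\varepsilon|$ below a fixed small constant. Then
$$m[q]=\sum_\kappa c_\kappa(1+\varepsilon)^{-\lambda_\kappa}\sum_{j\ge0}\binom{\lambda_\kappa}{j}\varepsilon^j\,q^\circ(\lambda_\kappa-j)+O(Ke^{-cN}). \tag{B.1}$$

*Proof.* Assume $K=1$. Let $\Gamma$ be the boundary of the right half-disc with centre $t_0+1$ and a large fixed radius $T$.

On the arc, $t-\tau=Te^{i\vartheta}-3$ with $|\vartheta|\le\pi/2$. In (A.1) take $\mu=ye^{-2i\vartheta}$, $y>0$. Then $r(-\mu)=\sqrt y\cos\vartheta$ and
$$\operatorname{Re}\big(\mu(t-\tau)\big)=y(T\cos\vartheta-3\cos2\vartheta)\ge y\big((T-6)\cos\vartheta+3\big).$$
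Since $\sigma\sqrt y-(T-6)y\le b'N/(T-6)$, we obtain
$$|\check q(t-\tau)|\le\exp\frac{b'N\cos\vartheta}{T-6}.$$
On the diameter, the ray $\mu=-y$ gives $|\check q(t-\tau)|\le1$.

On the diameter $g>0$. On the arc, (2.3) shows that for large $T$
$$g(t)\ge\big(b-O(1/T)\big)\frac{1+T\cos\vartheta}{(T+1)^2}>\frac{b'\cos\vartheta}{T-6}.$$
By compactness there is a $c>0$ such that, on $\Gamma$,
$$|\psi|\le e^{-3c},\qquad|\check q(t-\tau)|\,|\psi(t)|^N\le e^{-3cN}.$$

Next,
$$G(t)=\Psi\big(t+\log(1+\varepsilon)-\log(1+\varepsilon e^t)\big).$$
For small $\varepsilon$, this function is analytic and uniformly bounded on the compact set $\{|\psi|\le e^{-c}\}$, which contains the half-disc. Cauchy's estimates give $|G-T_NG|\le Ce^{cN}|\psi|^N$ on $\Gamma$. By (A.1),
$$m[q]=q(-\partial_t)G(\tau)+O(e^{-2cN}).$$
Finally, on $|t-\tau|\le1$ we have the absolutely and uniformly convergent expansion
$$G(t)=\sum_\kappa c_\kappa(1+\varepsilon)^{-\lambda_\kappa}\sum_j\binom{\lambda_\kappa}{j}\varepsilon^je^{-(\lambda_\kappa-j)t}.$$
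Applying $q(-\partial_t)$ term by term proves (B.1). ∎

The choice of $\tau$ gives $\sum_\kappa|c_\kappa|e^{-\tau\lambda_\kappa}e^{4\lambda_\kappa}\le M$. Thus factors of size $O(e^{3|\lambda_\kappa|})$ are harmless when summing over $\kappa$ in (B.1). We use this without further mention.

### B.2. Proof of Theorem 3.4

We first analyse one step. Suppose that $\delta=\|\hat{\mathbf p}-\mathbf p\|_\infty\le\exp(-c_1N^\beta)$ for a fixed $c_1>0$, and that $N$ is large. Write $\tilde O(u)$ for a quantity of modulus at most $e^{C\sigma}u$, and put
$$E=e^{-h}+\delta\exp\big(-\tfrac14\sigma L^{1/6}\big).$$
Here $h$ is formed with the trial value of $\Pi$, so $h=H(\Pi,b'N)+O(1)$. Since $N^\beta\asymp h\asymp\sigma L^{1/2}$, both $\delta^2$ and $e^{-cN}$ are at most $E$.

**Size of the filters.** Counting lattice points in a simplex gives
$$\#\{\kappa:\hat\lambda_\kappa\le y\}=\frac{y_+^d}{d!\,\hat\Pi}+O\big((1+y_+)^{d-1}\big).$$
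By (A.4), the multisets of Section 3.2 satisfy
$$|n_Z-\nu|=O(L^{d-1}+L^{2d/3})=o(\sigma/\log\sigma).$$
So Lemma A.1 applies, also after adjoining one more zero. The normalization points are bounded and stay a fixed distance from $Z$, so the normalizing factors are $\tilde O(1)$. Thus each $q\in\{Q_*,\ Q_i,\ (\lambda-\hat\theta_i)Q_i\}$ satisfies
$$|q(\lambda)|\le\exp\big(U(\lambda)-h+|\lambda|+O(\sigma)\big). \tag{B.2}$$

By (A.3), Lemma B.1 applies with $K=\tilde O(1)$, and $|q(\lambda_\kappa-j)|\le\exp(|\lambda_\kappa|+C\sigma(1+j))$. Whenever $|\varepsilon|\le\exp(-cN^\beta)$, expanding (B.1) therefore gives
$$m[q]=\sum_\kappa c_\kappa\Big(q^\circ(\lambda_\kappa)+\varepsilon\lambda_\kappa\big(q^\circ(\lambda_\kappa-1)-q^\circ(\lambda_\kappa)\big)\Big)+\tilde O(\varepsilon^2+E). \tag{B.3}$$

**Suppression of unwanted terms.** Let $y_\kappa$ be the trial point used to build $q$, namely $\hat\lambda_\kappa$ or $\hat\lambda_\kappa-1$, and let $y'_\kappa$ be its true counterpart. Then $|y_\kappa-y_\kappa'|\le C\delta(1+|y_\kappa|)$. We claim that, for every index except the omitted one,
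$$q(y'_\kappa)=e^{|y'_\kappa|}\,\tilde O(E). \tag{B.4}$$

- If $y_\kappa\le J$, then $q$ has a double zero at $y_\kappa$. Schwarz's lemma on the unit disc about $y_\kappa$, with (B.2), gives $e^{|y'_\kappa|}\tilde O(\delta^2)$.
- If $J<y_\kappa\le L$, the same argument with a simple zero gives $e^{|y'_\kappa|}\tilde O(\delta e^{U(J)-h})$. Here
$$h-U(J)\ge\frac J{2\sqrt L}\int_J^Lw(u)\,du\ge\frac14\sigma L^{1/6}.$$
- If $y_\kappa>L$, then $y'_\kappa\ge L-1$, so $U(y'_\kappa)\le\sigma$. Now (B.2) gives $e^{|y'_\kappa|}\tilde O(e^{-h})$.

This proves (B.4).

**The update.** Every $\lambda_\kappa$ equals $\lambda_{\kappa'}-1$ for some $\kappa'\ne\kappa_0$, so (B.4) also bounds all the values $Q_*(\lambda_\kappa)$. By Cauchy's estimate, $Q_*^\circ$ and $Q_i^\circ$ have derivatives $\tilde O(1)$ near their normalization points. Initially $\varepsilon=O(\delta)$, and (B.3) yields
$$m[Q_*]=\varepsilon a_0\hat\theta_0+\tilde O(E),\qquad m[Q_0]=a_0+\tilde O(\delta+E).$$
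We have $|a_0|\ge1$. Also $\hat\theta_0$ is bounded away from $0$, because $0$ is a non-principal exponent. Hence (3.4) gives $\hat\rho^{\,+}-\rho=\tilde O(E)$.

In the repeated measurements $\varepsilon=\tilde O(E)$, so
$$m[Q_i]=a_iQ_i^\circ(\theta_i)+\tilde O(E),\qquad m[(\lambda-\hat\theta_i)Q_i]=a_iQ_i^\circ(\theta_i)(\theta_i-\hat\theta_i)+\tilde O(E).$$
Since $Q_i^\circ(\theta_i)=1+\tilde O(\delta)$, formula (3.5) gives $\hat\theta_i^{\,+}-\theta_i=\tilde O(E)$, and then $\hat a_i-a_i=\tilde O(E)$.

**Induction.** Choose $b'$ with $(b'/b)^\beta>1-\eta$, and put $e_N=\exp(-(1-\eta)H(\Pi,bN))$. As $\beta<1$, we have $e_{N-1}/e_N\to1$. If $\delta\le e_{N-1}$ and $N\ge N_0$, all new errors are at most
$$e^{C\sigma}E\le\tfrac12e_N+\tfrac14e_{N-1}\le e_N.$$
Taking $\delta_0=\min_{\mathcal S}e_{N_0-1}$ completes the proof. ∎

### B.3. What the Data Cannot Measure

By the Borel–Cantelli lemma, almost every $(\theta_0,\omega_1,\dots,\omega_{d-1})$ satisfies
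$$\Big|n_0+n_1\theta_0+\sum_in_{i+1}\omega_i\Big|\ge c\,\|\mathbf n\|^{-d-1}\qquad(0\ne\mathbf n\in\mathbb Z^{d+1}).$$
Fix such a *Diophantine* vector, with $0<\omega_1<\dots<\omega_{d-1}$. Its exponents are distinct, and those of size $O(N)$ are separated by at least $N^{-C}$. Constants in this subsection may depend on the vector.

Let $\Lambda$ be the set of non-principal exponents, and let $\mathcal B$ be the normed space of complex profiles with exponents in $\Lambda$. A *test form* is a linear form $\ell$ in the first $N$ Taylor coefficients such that $|\ell(\Phi)|\le\|\Phi\|$ on $\mathcal B$. Its *symbol* is
$$P(\lambda)=\ell\big((1-z)^\lambda\big)=\sum_{n<N}(-1)^n\binom\lambda n\ell(z^n).$$
All estimates below are uniform over test forms. Applying $\ell$ to $(1-z)^y$ and to $z^n$ gives
$$|P(y)|\le Ce^{C_0y}\quad(y\in\Lambda),\qquad\qquad|P(\lambda)|\le e^{C(N+|\lambda|)}\quad(\lambda\in\mathbb C). \tag{B.5}$$

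**Lemma B.2.** Fix $b_0\ge0$, $\gamma>0$, $C_1\ge C_0$, and $b'$ with $\sqrt{b'}>\sqrt{b_0}+C_1\sqrt\gamma$. Put $\sigma=2\sqrt{b'N}$. Suppose that a symbol satisfies
$$|P(\lambda)|\le\exp\big(2\sqrt{b_0N}\,r(\lambda)+C_1|\lambda|\big)\qquad(\gamma N\le|\lambda|\le\gamma N+1). \tag{B.6}$$
Then, for large $N$,
$$|P(\lambda)e^{-C_1\lambda}|\le e^{\sigma r(\lambda)}\qquad(\gamma N\le|\lambda|\le\gamma N+1), \tag{B.7}$$
$$|P(\lambda)|\le\exp\big(U(\lambda)+O(\sigma+|\lambda|)\big)\qquad(\lambda\in\mathbb C). \tag{B.8}$$

*Proof.* Inequality (B.7) follows from $|\lambda|-\operatorname{Re}\lambda=2r(\lambda)^2\le2\sqrt{|\lambda|}\,r(\lambda)$.

We next choose interpolation nodes $Z\subset\Lambda$. For $j\in\mathbb N$, every $(k_1,\dots,k_{d-1})$ with $\theta_0+\sum k_i\omega_i\le j$ contributes one exponent to $(j-1,j]$. That interval therefore contains at least
$$\frac{j^{d-1}}{(d-1)!\,\Pi}-Cj^{d-2}$$
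points of $\Lambda$. Select $\lfloor\nu(j)\rfloor-\lfloor\nu(j-1)\rfloor$ of them, or all of them if there are fewer. The number requested is at most $1+\min(j,L)^{d-1}/((d-1)!\,\Pi)$. So the shortfall is $O(j^{d-2})$, and it is zero for $j\ge2L$. Consequently $|n_Z-\nu|=O(L^{d-1})$, and Lemma A.1 applies to $Z$ and to each $Z\setminus\{y\}$.

Choose a radius $Y\in[\gamma N,\gamma N+1]$ at distance at least $\sigma^{-2}$ from $Z$, and put $P_1(\lambda)=P(\lambda)e^{-C_1\lambda}$. For $|\lambda|\le\gamma N/2$, the residue theorem gives
$$P_1(\lambda)=\sum_{y\in Z,\ y<Y}P_1(y)\frac{q_{Z\setminus\{y\}}(\lambda)}{q_{Z\setminus\{y\}}(y)}+\frac{q_Z(\lambda)}{2\pi i}\oint_{|\mu|=Y}\frac{P_1(\mu)\,d\mu}{q_Z(\mu)(\mu-\lambda)}.$$
The sum has $O(N)$ terms, and $P_1(y)=O(1)$ by (B.5). Lemma A.1, the separation of the nodes and (A.3) give
$$|q_{Z\setminus\{y\}}(y)|\ge e^{-h-O(\sigma)},\qquad|q_Z(\mu)|\ge e^{\sigma r(\mu)-h-O(\sigma)}.$$
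The products evaluated at $\lambda$ are at most $\exp(U(\lambda)-h+|\lambda|+O(\sigma))$. Together with (B.7), this proves (B.8) for $|\lambda|\le\gamma N/2$. For larger $|\lambda|$ it follows from (B.5). ∎

The next lemma is the converse of Lemma B.1. It identifies $b$ as the exact constant.

**Lemma B.3.** There are $C_1\ge C_0$ and $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0]$ and all large $N$, every symbol satisfies (B.6) with $b_0=b$.

*Proof.* In the variable $t$, the form $\ell$ is a combination of derivatives at $0$, and $\ell(e^{-\lambda t})=P(\lambda)$. Therefore
$$\ell(G)=\frac1{2\pi i}\oint\check P(t)G(t)\,dt,\qquad\check P(v)=\ell\Big(\frac1{v-t}\Big). \tag{B.9}$$
The function $\check P$ is a polynomial in $1/v$ of degree at most $N$, vanishing at infinity. Fix a small $\eta>0$.

*Step 1: far from the origin.* By (B.5), condition (B.6) holds with $b_0=0$, $\gamma=1$ and some constant. Then (B.8) and (A.3) give, for large $N$,
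$$|P(\lambda)|\le\exp\Big(C\big(N^\beta+\sqrt{N|\lambda|}+|\lambda|\big)\Big)\le\exp(\eta N+C_\eta|\lambda|).$$
By (A.1), $|\check P(v)|\le e^{\eta N}$ for $|v|\ge T:=C_\eta+1$. Hence every $G$ analytic on $|t|\le T$ satisfies
$$|\ell(G)|\le Te^{\eta N}\max_{|t|\le T}|G|. \tag{B.10}$$

*Step 2: outside $X$.* We imitate the Cauchy kernel by an element of $\mathcal B$. Take an integer $k\ge T$ and put $\mu_j=\theta_0+j\omega_1$ for $2\le j\le2k+2$. The numbers $e^{-2\pi i\mu_j}$ are distinct. A Vandermonde system thus provides coefficients $A_j$ such that $\sum_jA_je^{-2\pi in\mu_j}$ equals $1$ for $n=0$ and vanishes for $0<|n|\le k$. Define
$$\mathcal K(u)=\frac{\sum_jA_je^{-\mu_ju}}{1-e^{-u}}.$$
Then $\mathcal K(u)-1/u$ is analytic in the strip $|\operatorname{Im}u|<2\pi(k+1)$.

Let $|v|\le T$ and $\operatorname{dist}(v,X)\ge\eta$, so that $\operatorname{Re}v\le t_0-\eta$. For $\operatorname{Re}t\ge t_0$,
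$$\mathcal K(t-v)=\sum_j\sum_{n\ge0}A_je^{(\mu_j+n)v}\,e^{-(\mu_j+n)t},$$
and every $\mu_j+n$ lies in $\Lambda$. On the image of $\Delta$ we have $|t-v|\ge\eta$ and $|\operatorname{Im}(t-v)|\le T+\pi$, so $t-v$ stays away from the poles of $\mathcal K$. Thus $\mathcal K(t-v)$, read as a function of $z$, belongs to $\mathcal B$, with norm bounded independently of $v$ and $N$.

The difference $\mathcal K(t-v)-1/(t-v)$ is analytic and uniformly bounded on $|t|\le T$. By (B.9) and (B.10), $\check P(v)=O(e^{\eta N})$. Combined with Step 1, this gives, for large $N$,
$$|\check P(v)|\le e^{2\eta N}\qquad\text{whenever }\operatorname{dist}(v,X)\ge\eta. \tag{B.11}$$

*Step 3: inside $X$.* Let $r_0=\operatorname{dist}(0,\partial X)$. By (B.5), (A.1) and the maximum principle for $v^N\check P(v)$, we have $|\check P(v)|\le e^{CN}$ for $|v|\ge r_0/2$, with $C$ independent of $\eta$.

Take $v_0\in\partial X$, say with $\operatorname{Im}v_0\ge0$. The open quadrant above and to the left of $v_0$ misses $X$. So (B.11) holds on the disc of radius $\eta$ about $v_0+2\eta(i-1)$. The three-circles theorem about this point, with radii $\eta$, $3\eta$ and $r_0/4$, gives
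$$\frac1N\log|\check P(v_0)|\le2\eta+\frac{C\log3}{\log(r_0/(4\eta))}.$$
Since $\eta$ is arbitrary, $\sup_{\partial X}|\check P|\le e^{o(N)}$. Apply the maximum principle to $\psi^N\check P$ in $X$, and to $\check P$ outside $\overline X$. We obtain, uniformly,
$$|\check P(v)|\le\exp\big(Ng(v)+o(N)\big)\qquad(v\ne0).$$

*Step 4: back to the symbol.* Let $\lambda=|\lambda|e^{i\varphi}$ lie in the annulus of (B.6), and put $T_1=\sqrt{bN/|\lambda|}$, which is large if $\gamma_0$ is small. In
$$P(\lambda)=\frac1{2\pi i}\oint\check P(v)e^{-\lambda v}\,dv,$$
integrate over the boundary of the right half-disc with centre $-C_0$ and radius $T_1$. Write $v=-C_0+v'$.

On the arc $v'=T_1e^{i\vartheta}$, formula (2.3) gives $g(v)\le b\cos\vartheta/T_1+C/T_1^2$. Hence
$$Ng(v)-\operatorname{Re}(\lambda v')\le\sqrt{bN|\lambda|}\,\big(\cos\vartheta-\cos(\vartheta+\varphi)\big)+C|\lambda|.$$
On the diameter $g=0$, and the left side is at most $\sqrt{bN|\lambda|}\,|\sin\varphi|$. Both trigonometric factors are at most $2|\sin(\varphi/2)|=2r(\lambda)/\sqrt{|\lambda|}$. Therefore
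$$|P(\lambda)|\le T_1\exp\big(2\sqrt{bN}\,r(\lambda)+C|\lambda|+o(N)\big),$$
with $C$ independent of $\gamma$. For fixed $\gamma$ and large $N$, the factor $T_1e^{o(N)}$ is at most $e^{|\lambda|}$. This proves (B.6). ∎

Since $\gamma$ may be arbitrarily small, Lemmas B.2 and B.3 show that **for every $b'>b$ there is a $\gamma$ such that (B.7) and (B.8) hold for all symbols, once $N$ is large.**

### B.4. Proof of Theorem 3.5

The upper bound follows from Theorem 3.4 and Proposition 3.3.

For the lower bound, fix $b'>b$ and a Diophantine $\mathbf p$ in the interior of $\mathcal S$. Put $\sigma=2\sqrt{b'N}$ and $h=H(\Pi,b'N)$. By (B.8) and (A.3), every symbol satisfies
$$|P(\lambda)|\le\exp\big(h+C\sigma(1+|\lambda|)\big). \tag{B.12}$$

Let $\Phi_0=2\sum_i(1-z)^{\theta_i}$. Obtain $F_1$ from $\Phi_0(z/\rho)$ by increasing the parameter $\xi$ by $\delta=e^{-h-C_2\sigma}$, where $C_2$ is a large constant. For large $N$ we have $F_1\in\mathcal F$. Put $D(z)=F_1(\rho z)-\Phi_0(z)$. According as $\xi$ is $a_i$, $\theta_i$ or $\rho$, the value $\ell(D)$ equals
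$$\delta P(\theta_i),\qquad2\big(P(\theta_i+\delta)-P(\theta_i)\big),\qquad2\sum_i\Big((1+\varepsilon)^{-\theta_i}\sum_{j\ge0}\binom{\theta_i}{j}\varepsilon^jP(\theta_i-j)-P(\theta_i)\Big), \tag{B.13}$$
where $\varepsilon=\delta/\rho$. By (B.12) and Cauchy's estimate, $|\ell(D)|\le\delta e^{h+C\sigma}\le1/2$ for every test form.

The map sending a profile in $\mathcal B$ to its first $N$ coefficients is onto $\mathbb C^N$, since $\mathcal B$ contains the polynomials. The test forms are exactly the dual unit ball of the resulting quotient norm. So the data of $D$ have quotient norm at most $1/2$, and there is a $\Xi\in\mathcal B$ with $\|\Xi\|\le1$ and $\Xi-D=O(z^N)$. Replacing $\Xi(z)$ by $\frac12\big(\Xi(z)+\overline{\Xi(\bar z)}\big)$, we may assume that its coefficients are real.

Then $F_2(z)=(\Phi_0+\Xi)(z/\rho)$ belongs to $\mathcal F$, has the unperturbed parameters, and has the same data as $F_1$. By (2.2),
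$$\mathcal E_N(\xi;\mathcal F)\ge\tfrac12\exp\big(-H(\Pi,b'N)-C_2\sigma\big).$$
Here $\sigma=o(N^\beta)$. Since Diophantine vectors are dense, we may let $\Pi\to\Pi_*$ and $b'\to b$. ∎

### B.5. Proof of Theorem 3.6

**Upper bounds.** Fix $b'<b$ and put $\sigma=\sigma_N=2\sqrt{b'N}$. Let $F,\tilde F\in\mathcal G$ have the same data, with $\theta\le\tilde\theta$, and write $\rho=(1+\varepsilon)\tilde\rho$. Their measurements at $\hat\rho=\tilde\rho$ coincide.

Fix $j_0\in\mathbb N$ above all allowed values of $\theta+\omega$, and put
$$Q(\lambda)=\cosh\big(\sigma\sqrt{\theta+\omega-\lambda}\big)\prod_{j=0}^{j_0}(\lambda-j).$$
Let $q$ be one of $Q$, $(\lambda-\tilde\theta)Q$ and $(\lambda-\theta)(\lambda-\tilde\theta)Q$. By (A.2), Lemma B.1 applies with $K=e^{O(\sigma)}$. On $\mathbb N_0\cup[\theta+\omega,\infty)$ we have $|q(\lambda)|\le C(1+|\lambda|)^C$, independently of $N$.

Suppose first that $|\varepsilon|\le e^{-3\sigma/4}$. We bound the terms of (B.1) using $\sqrt{j+u}\le\sqrt{1+u}+(j-1)/2$, valid for $u\ge0$ and $j\ge1$.

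- The non-leading exponents with $j=0$ contribute $O(1)$, for both functions.
- The non-leading exponents of $F$ with $j\ge1$ contribute $O\big(\sum_{j\ge1}(C|\varepsilon|)^je^{\sigma\sqrt j}\big)=O(|\varepsilon|e^\sigma)$. Here we use that $\binom\lambda j=0$ when $\lambda\in\mathbb N_0$ and $j>\lambda$.
- The exponent $\theta$ with $j\ge2$ contributes $O\big(\sum_{j\ge2}(C|\varepsilon|)^je^{\sigma\sqrt{j+\omega}}\big)=o\big(|\varepsilon|e^{\sigma\sqrt{1+\omega}}\big)$.

Equating the two measurements gives
$$a(1+\varepsilon)^{-\theta}\big(q^\circ(\theta)+\theta\varepsilon\,q^\circ(\theta-1)\big)-\tilde a\,q^\circ(\tilde\theta)=O(1)+o\big(|\varepsilon|e^{\sigma\sqrt{1+\omega}}\big). \tag{B.14}$$
For $q=(\lambda-\theta)(\lambda-\tilde\theta)Q$ we have $|q^\circ(\theta-1)|\asymp e^{\sigma\sqrt{1+\omega}}$. Therefore
$$|\varepsilon|\le Ce^{-\sigma\sqrt{1+\omega}}. \tag{B.15}$$

To remove the initial assumption, note that the argument applies with any large $n\le N$ in place of $N$. Choose $n_0$ so that it applies for $n\ge n_0$, and so that $Ce^{-\sigma_n\sqrt{1+\omega}}\le e^{-3\sigma_{n+1}/4}$ for these $n$. When $N$ is large, Proposition 3.3 gives $|\varepsilon|\le e^{-3\sigma_{n_0}/4}$. Induction from $n_0$ to $N$ proves (B.15).

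Now (B.14) reads $a(1+\varepsilon)^{-\theta}q^\circ(\theta)-\tilde a\,q^\circ(\tilde\theta)=O(1)$. Since $|Q^\circ(\theta)|\asymp e^{\sigma\sqrt\omega}$, the choice $q=(\lambda-\tilde\theta)Q$ gives
$$|\theta-\tilde\theta|=O(e^{-\sigma\sqrt\omega}).$$
It follows that $Q^\circ(\theta)-Q^\circ(\tilde\theta)=O(\sigma)$, and the choice $q=Q$ gives
$$|a-\tilde a|=O(\sigma e^{-\sigma\sqrt\omega}).$$
Apply (2.2) and let $b'\to b$.

**Lower bounds.** Fix $b'>b$ and an interior point $(\rho,\theta)$. Put $\sigma=2\sqrt{b'N}$ and $\theta_*=\theta+\omega$. Let $\mathcal B'$ be the space of complex profiles with exponents in $\mathbb N_0\cup[\theta_*,\infty)$. It contains a space $\mathcal B$ from Appendix B.3, with $d=2$ and $\theta_0>\theta_*$.

A form $\ell$ in the first $N$ coefficients that has norm at most $1$ on $\mathcal B'$ is therefore a test form. Its symbol satisfies (B.7), and also $|P(y)|\le Ce^{C_0y}$ for every real $y\ge\theta_*$. Consider
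$$P(\lambda)\exp\big(-C_1\lambda-\sigma\sqrt{\theta_*-\lambda}\big)$$
on the disc $|\lambda|<\gamma N$ slit along $[\theta_*,\infty)$. It is $O(1)$ on the slit. It is $O(1)$ on the circle by (B.7) and the second bound in (A.2). The maximum principle, with (B.5) outside the disc, gives
$$|P(\lambda)|\le C\exp\big(\sigma r(\lambda-\theta_*)+C|\lambda|\big)\qquad(\lambda\in\mathbb C).$$
In particular, $|P(\theta-j)|\le C^{j+1}e^{\sigma\sqrt{j+\omega}}$ for $j\ge0$, and $|P'|\le C\sigma e^{\sigma\sqrt\omega}$ within distance $1/\sigma$ of $\theta$.

Repeat the construction of Appendix B.4 with $\Phi_0=2(1-z)^\theta$ and the space $\mathcal B'$. Take $\delta=N^{-1}e^{-\sigma\sqrt\omega}$ when perturbing $a$ or $\theta$, and $\delta=N^{-1}e^{-\sigma\sqrt{1+\omega}}$ when perturbing $\rho$. Each expression in (B.13) is then $o(1)$. We obtain two members of $\mathcal G$ with the same data, whose values of the chosen parameter differ by $\delta$. Applying (2.2) and letting $b'\to b$ completes the proof. ∎
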